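# Minimax shrinkage-based portfolio selection in high dimensions under a kurtosis bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest out-of-sample loss that a mean-variance investor can guarantee without a model for the cross-sectional dependence of asset returns. The returns are i.i.d. over time, and the number of assets $p$ and the sample size $n$ satisfy $p/n\to c\in(0,\infty)$. We consider all distributions under which every portfolio has kurtosis at most $k$, the noise level is at most $\sigma^2$, a given target portfolio has loss at most $r^2$, and the variance of the optimal portfolio is below a sufficiently large constant. For $k\ge4$, and for $k>3$ in the minimum variance problem, the asymptotic minimax loss in probability over all portfolio rules is
$$\frac{c\,\sigma^2r^2}{c\,\sigma^2+(1-kc/3)_+\,r^2}.$$
It is attained by a shrinkage estimator which combines the target with sample portfolios averaged over subsamples of different sizes. The estimator needs no knowledge of $k$, $\sigma$ or $r$. In contrast, there are markets with kurtosis at most six in which linear shrinkage of the sample portfolio gains nothing over the target, whatever the intensity, while the new estimator does gain. The proof uses deterministic equivalents for inverse sample covariance matrices under fourth moments alone, together with an analytic continuation in the sample size.

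JEL Classification: G11, C13, C14, C44

*Keywords*: expected utility portfolio, large-dimensional asymptotics, minimax loss, kurtosis, jackknife, random matrix theory.

## 1 Introduction

An investor who follows Markowitz (1952) and has risk aversion $\gamma$ chooses the weights $w$ of $p$ assets by solving
$$w'\mu-\frac\gamma2\,w'\Sigma w\to\max\quad\text{subject to}\quad w'\mathbf 1=1. \tag{1.1}$$
Here $\mu$ and $\Sigma$ are the mean vector and the covariance matrix of the returns. The solution is the expected utility (EU) portfolio
$$w_{EU}=\Sigma^{-1}(\gamma^{-1}\mu+\ell\,\mathbf 1), \tag{1.2}$$
where the budget constraint determines the scalar $\ell$. The value $\gamma=\infty$ gives the global minimum variance (GMV) portfolio. We measure the loss of any other fully invested portfolio by
$$L(w)=(w-w_{EU})'\Sigma(w-w_{EU}). \tag{1.3}$$
For finite $\gamma$ its out-of-sample utility falls short of the optimum by $\gamma L(w)/2$. For $\gamma=\infty$, $L(w)$ is its excess variance.

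When $\mu$ and $\Sigma$ are estimated from $n$ observations and $p/n\to c>0$, the loss of the plug-in portfolio does not vanish. A common remedy is to shrink its weights (Kan and Zhou, 2007; Frahm and Memmel, 2010). Bodnar, Okhrin and Parolya (2023), henceforth BOP, find the asymptotically best linear combination of the sample EU portfolio and a target $b$. For $c<1$ they also estimate its intensity consistently. Regularized and pseudo-inverse versions are studied by Bodnar, Parolya and Thorsén (2024) and Bodnar and Parolya (2024).

The goal of BOP is an estimator which is optimal and distribution-free, and they obtain both properties in a restricted sense. The optimum is taken over a line of portfolios. The returns are a linear transformation of independent variables, which forces the squared Mahalanobis distance of an observation to be close to $p$. This excludes the multivariate $t$ distribution and markets that alternate between calm and turbulent days. El Karoui (2010) shows that the high-dimensional formulas already change for elliptical returns.

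This paper removes both restrictions. We allow all portfolio rules, and we replace independence of the components by a bound $k$ on the kurtosis of portfolio returns. Theorem 2.4 gives the exact asymptotic minimax loss over the class described in the abstract. Kurtosis enters only through the factor $1-kc/3$, which takes the place of the familiar $1-c$. A single data-driven rule attains this loss.

The main obstacle is bias. With independent components, the inverse sample covariance matrix is biased by a scalar factor, which is easy to correct. In general the factor is a matrix depending on the whole unknown distribution, so the sample portfolio points in a systematically wrong direction. We show that the bias and the covariances of subsample averages are holomorphic in the inverse subsample size, with bounds free of the dimension. Portfolios computed from fewer than $n$ observations can therefore be extrapolated until their bias is negligible. The variance that remains matches the lower bound.

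Several ingredients have predecessors. Extrapolation in the sample size is the generalized jackknife of Quenouille (1956) and Schucany, Gray and Owen (1971). Averaging over resamples is due to Breiman (1996) and, for portfolios, Michaud (1998). Patil, Du and Kuchibhotla (2023) study its proportional asymptotics with independent components. El Karoui and Kösters (2011) observed that moment bounds on linear forms suffice for the concentration of bilinear forms in a ridge resolvent. Our equation (2.2) appears in Niu et al. (2025) for row sampling, with sample sizes of order at least $p\log p$, and their bias correction uses the leverage scores of the population. Lu (2026) uses complex-analytic filters of ridge estimators for designs with independent entries.

The problem is closely related to linear regression with random design. For Gaussian designs with unknown covariance, Dicker (2013) shows that a scalar multiple of least squares is asymptotically optimal among equivariant estimators. Mourtada (2022) gives the exact minimax risk of the well-specified model with unrestricted coefficients. In misspecified models with fourth moments, Oliveira (2016) obtains bounds of the right order when $n$ is a large multiple of $p$. Chang, Kuchibhotla and Rinaldo (2023) and Lin et al. (2024) correct the bias of scalar functionals when $p=o(n^{2/3})$. We are not aware of a published exact minimax constant for the misspecified problem in the proportional regime.

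Section 2 constructs the estimator and states its optimality. Section 3 compares it with linear shrinkage, and Section 4 summarizes. The proofs are in the Appendix.

## 2 Minimax shrinkage estimator of the mean-variance portfolio

Throughout, $p/n\to c\in(0,\infty)$, the coefficient $\gamma\in(0,\infty]$ is fixed, and $b$ is a nonrandom target with $b'\mathbf 1=1$. We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Euclidean, operator, Frobenius and $L^2$ norms. We use two assumptions.

**(A1)** The returns $y_1,\dots,y_n$ are i.i.d. copies of a vector $y$ with mean $\mu$ and positive definite covariance matrix $\Sigma$. Its law $P$ may depend on $n$.

**(A2)** There are constants $\kappa\ge1$ and $K$ such that $z=\Sigma^{-1/2}(y-\mu)$ satisfies
$$\|z'Bz\|_2\le\sqrt\kappa\,\operatorname{tr}B+K\|B\|_F\qquad\text{for all }B\succeq0 .$$

Nothing is assumed about $\mu$ or the eigenvalues of $\Sigma$. Assumption (A2) covers both bounded kurtosis and the model of BOP.

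**Proposition 2.1.**

*(i) Let $k\ge3$ and suppose that*
$$E\,[w'(y-\mu)]^4\le k\,(w'\Sigma w)^2\qquad\text{for all }w\in\mathbb R^p. \tag{2.1}$$
*Then (A2) holds with $\kappa=k/3$ and $K=\sqrt{2k/3}$.*

*(ii) If $z$ has independent coordinates with fourth moments at most $m_4$, then (A2) holds with $\kappa=1$ and $K=\sqrt{m_4+2}$.*

Put $V_{EU}=w_{EU}'\Sigma w_{EU}$ and $\varepsilon=\gamma^{-1}-w_{EU}'(y-\mu)$. The first-order condition of (1.1) says that $E(\varepsilon\,w'y)=0$ whenever $w'\mathbf 1=0$, so $\varepsilon$ plays the role of a regression error. Define
$$r_P^2=L(b),\qquad \sigma_P^2=\frac1pE(|z|^2\varepsilon^2),\qquad \nu_P=E\varepsilon^2=\gamma^{-2}+V_{EU}.$$
We call $\sigma_P^2$ the noise level. It is the normalized trace of the sandwich matrix $E(\varepsilon^2zz')$. Under (A2) it is at most a constant multiple of $\nu_P$, and in case (ii) we have $\sigma_P^2/\nu_P\to1$. For $\kappa c<1$ we set
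$$v_P=\frac{c\,\sigma_P^2}{1-\kappa c},\qquad\text{and we write}\qquad \Phi(r^2,v)=\frac{r^2v}{r^2+v}.$$

### 2.1 Sample estimator. Case $\kappa c<1$

Let $x=(1,z')'\in\mathbb R^d$ with $d=p+1$, so that $Exx'=I$. For $\mathcal I\subset\{1,\dots,n\}$ let $\bar y_{\mathcal I}$ and $S_{\mathcal I}$ be the sample mean and the sample covariance matrix, with divisor $|\mathcal I|$, of the observations in $\mathcal I$. The sample portfolios can be expressed through the blocks of
$$G_{\mathcal I}=\Big(\frac1{|\mathcal I|}\sum_{i\in\mathcal I}x_ix_i'\Big)^{-1}.$$
Its behaviour is described by the equation
$$Q_t=\big(E[\varphi_t\,xx']\big)^{-1},\qquad \varphi_t=\frac1{1+t\,x'Q_tx/n}, \tag{2.2}$$
and by the linear maps and matrices
$$T_{s,t}(B)=\frac1n\,Q_s\,E[\varphi_s\varphi_t\,(x'Bx)\,xx']\,Q_t,\qquad M^\omega_{s,t}=\sum_{j\ge0}\omega^jT_{s,t}^j(Q_sQ_t). \tag{2.3}$$

**Theorem 2.1.** *Assume (A1), (A2) and $\kappa c<1$, and fix $t_0\in(1,1/(\kappa c))$. For large $n$ and $s,t\in(0,t_0]$, equation (2.2) has a unique positive definite solution, and the series in (2.3) converges for $\omega\in[0,t_0]$.*

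*Let $\mathcal I,\mathcal J$ be nonrandom sets with $s=n/|\mathcal I|\le t_0$ and $t=n/|\mathcal J|\le t_0$, and put $\omega=n|\mathcal I\cap\mathcal J|/(|\mathcal I||\mathcal J|)$. Then $G_{\mathcal I}$ and $G_{\mathcal J}$ exist with probability tending to one, and for nonrandom unit vectors $u,v$,*
$$u'(G_{\mathcal I}-Q_s)v\xrightarrow{P}0,\qquad u'(G_{\mathcal I}G_{\mathcal J}-M^\omega_{s,t})v\xrightarrow{P}0 .$$

For independent components and the full sample, these equivalents reduce to the scalars $(1-c)^{-1}$ and $(1-c)^{-3}$ used by BOP. In general $Q_1$ is not close to a multiple of the identity.

### 2.2 Oracle estimator. Case $\kappa c<1$

For a subsample size $m$, draw $n_B$ subsets of size $m$ uniformly at random, independently of each other and of the data. Define two funds by averaging over these subsets:
$$g_m=\frac1{n_B}\sum_{\mathcal I}S_{\mathcal I}^{-1}\mathbf 1,\qquad h_m=\frac1{n_B}\sum_{\mathcal I}S_{\mathcal I}^{-1}\bar y_{\mathcal I}. \tag{2.4}$$
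The draws for different sizes are independent. The Moore–Penrose inverse is used if $S_{\mathcal I}$ is singular.

The bias $Q_t-I$ disappears as $t\to0$, but only values $t=n/m\ge1$ are available. We therefore extrapolate. For sizes $m_j$ and real coefficients $a_j$, put $g=\sum_ja_jg_{m_j}$, $h=\sum_ja_jh_{m_j}$ and
$$\hat w_E=\gamma^{-1}h+\frac{1-\gamma^{-1}\mathbf 1'h}{\mathbf 1'g}\,g .$$
The oracle shrinkage estimator is
$$\hat w_O=\alpha\hat w_E+(1-\alpha)b,\qquad \alpha=\frac{r_P^2}{r_P^2+v_P}. \tag{2.5}$$

**Theorem 2.2.** *Assume (A1), (A2) and $\kappa c<1$, and let $n_B\to\infty$ with $n_B=o(n)$. For every $\delta>0$ there are finitely many distinct $t_j\in(1,1/(\kappa c))$ and real $a_j$, depending only on $c,\kappa,K,\delta$, with the following property. If $n/m_j\to t_j$ for every $j$, then with probability tending to one*
$$L(\hat w_O)\le\Phi(r_P^2,v_P)+\delta\,\nu_P .$$

### 2.3 Estimation of the shrinkage intensities. Bona fide estimator

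Neither the $a_j$ nor $\alpha$ have to be known. The following rule is defined for every $c$.

1. Set aside the last $\lceil\sqrt n\,\rceil$ observations, and let $N$ be the number of the remaining ones.
2. Put $J=n_B=\lceil\log n\rceil$. From the first $N$ observations compute the funds (2.4) for $m_j=\lceil jN/J\rceil$, $j=1,\dots,J$. Let $\mathcal W$ be the linear span of these $2J$ funds and $b$.
3. Let $\hat\mu$ and $\hat\Sigma$ be the sample mean and covariance matrix of the observations set aside. Define
$$\hat w_{BF}=\arg\min\Big\{\tfrac12w'\hat\Sigma w-\gamma^{-1}w'\hat\mu:\ w\in\mathcal W,\ w'\mathbf 1=1\Big\}. \tag{2.6}$$
If $\hat\Sigma$ is not positive definite on $\mathcal W$, put $\hat w_{BF}=b$.

**Theorem 2.3.** *Assume (A1) and (A2).*

*(a) For every $c\in(0,\infty)$ we have $L(\hat w_{BF})\le r_P^2+o_P(\nu_P+r_P^2)$.*

*(b) If $\kappa c<1$, then $L(\hat w_{BF})\le\Phi(r_P^2,v_P)+o_P(\nu_P)$.*

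The rule does not involve $\kappa$, so (b) holds with every $\kappa<1/c$ for which (A2) is satisfied. In the model of BOP it holds with $\kappa=1$, whatever the fixed fourth moment of the components.

### 2.4 Optimality among all portfolio rules

A portfolio rule is any measurable, possibly randomized, function $\hat w$ of the sample with $\hat w'\mathbf 1=1$. Fix $k>3$ and $\sigma,r\in(0,\infty)$, put $\kappa=k/3$, and fix
$$\bar V>\frac{\sigma^2}{\kappa}+\frac{\gamma^{-2}}{\kappa-1}.$$
Let $\mathcal P_p$ be the set of all laws on $\mathbb R^p$ with positive definite covariance matrix which satisfy the kurtosis bound (2.1) and
$$\sigma_P^2\le\sigma^2,\qquad r_P^2\le r^2,\qquad V_{EU}\le\bar V .$$

**Theorem 2.4.** *Let $p/n\to c\in(0,\infty)$. Suppose that $k\ge4$, or that $k>3$ and $\gamma=\infty$. Put*
$$L^*=\frac{c\,\sigma^2r^2}{c\,\sigma^2+(1-kc/3)_+\,r^2}.$$
*Then for every $\delta>0$,*
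$$\sup_{P\in\mathcal P_p}\Pr\nolimits_P\{L(\hat w_{BF})>L^*+\delta\}\to0,\qquad \inf_{\hat w}\sup_{P\in\mathcal P_p}\Pr\nolimits_P\{L(\hat w)>L^*-\delta\}\to1,$$
*where the infimum is over all portfolio rules. If $kc<3$, the same holds for $r=\infty$ with $L^*=c\sigma^2/(1-kc/3)$.*

**Remark 1.** A gain over the target can be guaranteed on $\mathcal P_p$ exactly when $c<3/k$. This is a worst-case statement with unrestricted $\Sigma$. It does not exclude gains for larger $c$ in structured markets, such as those reported by BOP. The laws used in the lower bound have $\mu=0$, so the bound also applies to an investor who is told the mean.

**Remark 2.** For $\gamma=\infty$, write $w=b-F\beta$, where the columns of $F$ form a basis of $\mathbf 1^\perp$. Then $L$ is the excess prediction error of the slope $\beta$ in the regression of $b'y$ on $F'y$. Hence, for unrestricted slopes and $kc<3$, Theorem 2.4 says that the minimax error of misspecified linear regression over this class is asymptotically $\sigma^2p/(n-kp/3)$.

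## 3 Comparison with linear shrinkage

One may ask whether a better choice of the intensity in $\alpha\hat w_S+(1-\alpha)b$ would suffice, where $\hat w_S$ is the sample portfolio. A market with two regimes shows that it would not.

**Proposition 3.1.** *Let $\gamma=\infty$, $c<1/2$ and $0<r<c/(1-c)$. For any target $b$ there are laws satisfying (2.1) with $k=6$, $V_{EU}=1$, $r_P=r$ and $\sigma_P^2\to1$, under which the following holds.*

*(a) $\min_{\alpha\in\mathbb R}L(\alpha\hat w_S+(1-\alpha)b)\xrightarrow{P}r^2$.*

*(b) For some $\delta_0>0$, the bona fide estimator of BOP with minimum variance calibration has loss at least $r^2+\delta_0$ with probability tending to one.*

*(c) $L(\hat w_{BF})\le\Phi\big(r^2,c/(1-2c)\big)+o_P(1)$, and this constant is smaller than $r^2$.*

Thus even the oracle intensity gains nothing over the target, and the feasible intensity of BOP loses to it.

## 4 Summary

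For i.i.d. returns in the kurtosis classes of Theorem 2.4, we have found the exact asymptotic minimax loss of high-dimensional mean-variance selection. It equals the loss of an unbiased portfolio with error $c\sigma^2/(1-kc/3)$ after optimal shrinkage to the target, and it equals the loss of the target once $kc\ge3$. The sample portfolio is in general too biased for this purpose. A combination of subsample averages removes the bias, and a vanishing fraction of the data suffices to estimate all coefficients.

The results hold in probability. We give no rates of convergence, do not treat serial dependence, and have not studied the finite-sample performance of (2.6).

## 5 Appendix: Proofs

**Proof of Proposition 2.1.** For (i), let $g\sim N(0,B)$ be independent of $z$. Then
$$3E(z'Bz)^2=E(g'z)^4\le kE|g|^4=k\big[(\operatorname{tr}B)^2+2\|B\|_F^2\big].$$
For (ii), use $\operatorname{Var}(z'Bz)=2\|B\|_F^2+\sum_j(Ez_j^4-3)B_{jj}^2$. ∎

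Until the end of the proof of Theorem 2.2 we assume $\kappa c<1$. Fix $\rho$ and $t_0$ with $\kappa c<\rho<1<t_0<1/\rho$, put $\rho_n=\kappa d/n$, and take $n$ large. Constants $C$ depend only on $c,\kappa,K,\rho,t_0$, unless a subscript indicates a further dependence.

Separating the first coordinate of $x$ in (A2) gives
$$\|x'Bx\|_2\le\sqrt\kappa\operatorname{tr}B+(K+2)\|B\|_F,\qquad B\succeq0. \tag{5.1}$$
In particular $E(u'x)^4\le K_4:=(\sqrt\kappa+K+2)^2$ for unit vectors $u$. By the Cauchy–Schwarz inequality, for every complex matrix $B$ and every bounded complex function $f$,
$$n^{-1}\big\|E[f(x)(x'Bx)xx']\big\|\le C\,\|B\|\sup|f|. \tag{5.2}$$
We write $T_0(B)=n^{-1}E[(x'Bx)xx']$.

**Lemma 5.1.** *Let $\mathcal T$ be a linear map on symmetric matrices which preserves positive semidefiniteness and is self-adjoint for the trace inner product. Suppose that for all $B\succeq0$,*
$$\|\mathcal TB\|\le Cn^{-1}\operatorname{tr}B,\qquad \operatorname{tr}\mathcal TB\le\rho_n\operatorname{tr}B+C\sqrt n\,\|B\|. \tag{5.3}$$
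*Then there is a matrix $Y$ with $I\preceq Y\preceq CI$ and $\mathcal TY\preceq\rho Y$. Moreover,*
$$\sum_{j\ge1}\mathcal T^jI\preceq(1-\rho_n)^{-1}\mathcal TI+Cn^{-1/2}I. \tag{5.4}$$
*The map $T_0$ satisfies these assumptions.*

**Proof.** For a unit vector $u$, apply (5.3) to $\mathcal T(uu')$ and to $uu'$:
$$u'(\mathcal T^2I)u=\operatorname{tr}\mathcal T^2(uu')\le\rho_n\operatorname{tr}\mathcal T(uu')+Cn^{-1/2}.$$
Hence
$$\mathcal T^2I\preceq\rho_n\mathcal TI+Cn^{-1/2}I. \tag{5.5}$$
It follows that $Y=I+2(\rho-\kappa c)^{-1}\mathcal TI$ has the stated properties for large $n$. In particular $\|\mathcal T^jI\|\le C\rho^j$. Applying $\sum_{j\ge0}\mathcal T^j$ to (5.5) and rearranging gives (5.4).

For $T_0$, both bounds in (5.3) follow from the Cauchy–Schwarz inequality and (5.1), using $\|B\|_F\le\min(\operatorname{tr}B,\sqrt d\,\|B\|)$. ∎

We add a ridge parameter $\lambda\in[0,1]$, which is used only in the proofs. For $Q\succeq0$ let
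$$F_{t,\lambda}(Q)=\Big(\lambda I+E\frac{xx'}{1+t\,x'Qx/n}\Big)^{-1}.$$
Given fixed points of these maps, we define $\varphi_t$, $T_{s,t}$ and $M^\omega_{s,t}$ as in (2.2) and (2.3).

**Lemma 5.2.** *Let $s,t\in(0,t_0]$, $\omega\in[0,t_0]$ and $\lambda\in[0,1]$.*

*(a) The map $F_{t,\lambda}$ has a unique fixed point $Q_t\succ0$, and $I/2\preceq Q_t\preceq CI$. For every $\bar Q\succ0$,*
$$\|\bar Q-Q_t\|\le C\,\|\bar Q-F_{t,\lambda}(\bar Q)\|.$$

*(b) For all matrices $B$ and all $j\ge0$ we have $\|T_{s,t}^jB\|\le C\rho^j\|B\|$.*

*(c) For $\lambda=0$ we have $I\preceq Q_t\preceq(1+Ct)I$ and*
$$M^1_{t,t}\preceq I+(1-\rho_n)^{-1}T_0I+C(t+n^{-1/2})I .$$

*(d) The matrices $Q_t$ and $M^\omega_{s,t}$ differ in norm by at most $C\lambda$ from their values at $\lambda=0$.*

**Proof.** (a) Write $F=F_{t,\lambda}$. Minimizing a quadratic form under a linear constraint gives
$$u'F(Q)u=\min\big\{\lambda|a|^2+E[f^2(1+t\,x'Qx/n)]:\ \lambda a+E(fx)=u\big\},$$
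where $a\in\mathbb R^d$ and $f$ is a random variable. Thus $F$ is monotone and concave. The choice $a=0$, $f=u'x$ shows that $F(Q)\preceq I+tT_0Q$.

By Lemma 5.1, the matrix $W=\sum_{j\ge0}t^jT_0^jI$ satisfies $W\preceq(1+Ct)I$, and $F(W)\preceq W$. The iterates of $F$ started at $0$ therefore increase to a fixed point $Q_t$ with
$$(1+\lambda)^{-1}I=F(0)\preceq Q_t\preceq W.$$

Let $e=\|\bar Q-F(\bar Q)\|$, and let $\theta$ be the smallest number with $\bar Q\preceq\theta Q_t$. If $\theta>1$, monotonicity and concavity give
$$\bar Q\preceq F(\theta Q_t)+eI\preceq\theta Q_t-(\theta-1)F(0)+eI.$$
Minimality of $\theta$ forces $\theta\le1+2e$. In the same way, the inequality $F(\theta Q_t)\succeq\theta Q_t+(1-\theta)F(0)$ for $\theta<1$ gives $\bar Q\succeq(1-2e)Q_t$. This proves the stability bound and uniqueness.

(b) Put $Q=Q_t$, $\varphi=\varphi_t$, $q=x'Qx/n$ and $A=E[\varphi xx']=Q^{-1}-\lambda I$. The map
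$$\mathcal T(B)=Q^{-1/2}\,T_{t,t}(Q^{1/2}BQ^{1/2})\,Q^{-1/2}$$
is self-adjoint, preserves positive semidefiniteness, and satisfies the first bound in (5.3). We verify the second.

Bessel's inequality gives $E[\varphi^2xx']\succeq A^2$. Since $t\varphi q=1-\varphi$, it follows that $tE[\varphi^2q\,xx']\preceq A-A^2$. The matrices $A$ and $Q$ commute and $QA\preceq I$. Hence
$$\mathcal TI=Q^{1/2}E[\varphi^2q\,xx']Q^{1/2}\preceq t^{-1}(I-A)=E[\varphi q\,xx']. \tag{5.6}$$

As functions of $q$, the variable $\varphi$ decreases and $\varphi q$ increases. Chebyshev's association inequality under the law $q\,dP/Eq$ yields
$$E(\varphi q)^2\le\frac{E(\varphi q)\,E(\varphi q^2)}{Eq},\qquad E(\varphi q^2)\le\frac{E(\varphi q)\,Eq^2}{Eq}.$$
Also $E(\varphi q)=\operatorname{tr}(QA)/n\le d/n$. With (5.1) we obtain
$$\|\varphi q\|_2\le\frac dn\,\frac{\|q\|_2}{Eq}\le\frac dn\sqrt\kappa+Cn^{-1/2}.$$
By (5.6), for $B\succeq0$ we have $\operatorname{tr}\mathcal TB=\operatorname{tr}(B\,\mathcal TI)\le\|\varphi q\|_2\|x'Bx\|_2$. Together with (5.1), this gives the second bound in (5.3).

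Lemma 5.1 now provides $Y_t=Q^{1/2}YQ^{1/2}$ with $I/2\preceq Y_t\preceq CI$ and $T_{t,t}Y_t\preceq\rho Y_t$. Put $\|B\|_*=\|Y_s^{-1/2}BY_t^{-1/2}\|$. Then $|x'Bx|\le\|B\|_*(x'Y_sx)^{1/2}(x'Y_tx)^{1/2}$, and the Cauchy–Schwarz inequality gives, for complex $u,v$,
$$|u^*(T_{s,t}B)v|\le\|B\|_*\,[u^*(T_{s,s}Y_s)u]^{1/2}[v^*(T_{t,t}Y_t)v]^{1/2}.$$
Hence $\|T_{s,t}B\|_*\le\rho\|B\|_*$, which proves (b).

(c) The bounds on $Q_t$ were obtained in (a). We have
$$M^1_{t,t}=Q^2+Q^{1/2}\Big(\sum_{j\ge1}\mathcal T^jQ\Big)Q^{1/2}.$$
Now use $Q\preceq\|Q\|I$, inequality (5.4), the consequence $\mathcal TI\preceq\|Q\|T_0I$ of (5.6), and $\|Q-I\|\le Ct$.

(d) Let $Q^0$ be the solution for $\lambda=0$. Then $F_{t,\lambda}(Q^0)=(\lambda I+(Q^0)^{-1})^{-1}$ is within $C\lambda$ of $Q^0$, so (a) gives the claim for $Q_t$. Since $\varphi_t\,t|x|^2/n\le2$, the function $\varphi_t$ changes by at most $C\lambda$, uniformly in $x$. The claim for $M^\omega_{s,t}=(\mathrm{Id}-\omega T_{s,t})^{-1}(Q_sQ_t)$ follows from (5.2) and (b). ∎

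**Lemma 5.3.** *Fix $\lambda\in(0,1]$, and take $\mathcal I,\mathcal J,s,t,\omega$ as in Theorem 2.1. Put $m=|\mathcal I|$, $l=|\mathcal J|$ and*
$$G=\Big(\lambda I+\frac1m\sum_{i\in\mathcal I}x_ix_i'\Big)^{-1},\qquad H=\Big(\lambda I+\frac1l\sum_{i\in\mathcal J}x_ix_i'\Big)^{-1}.$$
*With $Q_s$ and $M_{s,t}^\omega$ taken at this $\lambda$, for all unit vectors $u,v$,*
$$\|u'(G-Q_s)v\|_2+\|u'(GH-M^\omega_{s,t})v\|_2\le C_\lambda n^{-1/2}.$$

**Proof.** All $O(\cdot)$ terms may depend on $\lambda$, and for matrices they refer to the operator norm.

*Concentration.* Let $G_i$ and $H_i$ be the same matrices with $x_i$ omitted from the sums. For $i\in\mathcal I$,
$$G-G_i=-m^{-1}\hat\varphi_i\,G_ix_ix_i'G_i,\qquad x_i'G=\hat\varphi_i\,x_i'G_i,\qquad \hat\varphi_i=(1+x_i'G_ix_i/m)^{-1}.$$
The same identities hold for $H$ and $i\in\mathcal J$, with a factor $\hat\psi_i$. Moreover,
$$\hat\varphi_i\hat\psi_i\,|x_i'G_iH_ix_i|\le\lambda^{-1}\hat\varphi_i\hat\psi_i(x_i'G_ix_i)^{1/2}(x_i'H_ix_i)^{1/2}\le n/\lambda .$$
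Therefore $u'(G-G_i)v$ and $u'(GH-G_iH_i)v$ are bounded by at most three terms of the form $C_\lambda n^{-1}|a_1'x_i||a_2'x_i|$, where $a_1,a_2$ are independent of $x_i$ and have length at most one. Their $L^2$ norms are thus $O(n^{-1})$.

By the Efron–Stein inequality, $u'Gv$ and $u'GHv$ have variance $O(n^{-1})$. Put $\bar G=EG$ and $\bar M=E(GH)$. Conditioning on $x_i$ also gives
$$n^{-1}\|x_i'(G_i-\bar G)x_i\|_2+n^{-1}\|x_i'(G_iH_i-\bar M)x_i\|_2=O(n^{-1/2}). \tag{5.7}$$

*The mean of $G$.* We have
$$I=\lambda G+m^{-1}\sum_{i\in\mathcal I}\hat\varphi_i\,x_ix_i'G_i.$$
Take expectations and replace $\hat\varphi_i$ by $(1+x_i'\bar Gx_i/m)^{-1}$. By (5.7) and the bound $\|(u'x_i)(x_i'G_iv)\|_2\le C_\lambda$, the error is $O(n^{-1/2})$. Since $G_i$ is independent of $x_i$, we get
$$I=F_{s,\lambda}(\bar G)^{-1}\bar G+O(n^{-1/2}).$$
As $\|F_{s,\lambda}(\bar G)\|\le1/\lambda$, Lemma 5.2(a) gives $\bar G=Q_s+O(n^{-1/2})$.

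*The mean of $GH$.* Multiplying the identity for $I$ by $H$ gives
$$H=\lambda GH+\frac1m\sum_{i\in\mathcal I}\hat\varphi_i\,x_ix_i'G_iH_i-\frac1{ml}\sum_{i\in\mathcal I\cap\mathcal J}\hat\varphi_i\hat\psi_i\,(x_i'G_iH_ix_i)\,x_ix_i'H_i .$$
Because $Q_s\succeq I/2$,
$$|\hat\varphi_i-\varphi_s(x_i)|\,(1+|x_i|^2/m)\le2\,|x_i'(G_i-Q_s)x_i|/m,$$
and similarly for $\hat\psi_i$. With (5.7) this shows that $\hat\varphi_i\hat\psi_i\,x_i'G_iH_ix_i/n$ differs from $\varphi_s\varphi_t\,x_i'\bar Mx_i/n$ by $O(n^{-1/2})$ in $L^2$. Taking expectations as before,
$$Q_t=Q_s^{-1}\bar M-\omega\,Q_s^{-1}T_{s,t}\bar M+O(n^{-1/2}).$$
Lemma 5.2(b) now gives $\bar M=M^\omega_{s,t}+O(n^{-1/2})$. ∎

The next lemma allows us to remove the ridge. It combines Lemma 5.3 with a truncation argument in the spirit of Koltchinskii and Mendelson (2015).

**Lemma 5.4.** *There is a constant $a_0>0$ such that, whenever $|\mathcal I|\ge n/t_0$, the smallest eigenvalue of $|\mathcal I|^{-1}\sum_{i\in\mathcal I}x_ix_i'$ is at least $a_0$ with probability at least $1-C/n$.*

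**Proof.** Fix $t_1\in(t_0,1/\rho)$. The preceding lemmas also hold with $t_1$ in place of $t_0$. Split $\mathcal I$ into a set $\mathcal I_1$ of size $m_1=\lceil n/t_1\rceil$ and a set $\mathcal I_2$ of size $m_2\ge n/C$. Put $A=m_1^{-1}\sum_{\mathcal I_1}x_ix_i'$.

For fixed $a\in(0,1]$, Lemmas 5.2(a) and 5.3 show that $\operatorname{tr}(A+aI)^{-1}\le Cn$ with probability at least $1-C_a/n$. The constant $C$ does not depend on $a$. Condition on such an $A$, and let
$$\mathcal U=\{u:|u|=1,\ u'Au\le a\}.$$

The function $\psi(\xi)=\min(\xi^2,K_4)$ is $2\sqrt{K_4}$-Lipschitz. Since $\xi^2-\psi(\xi)\le\xi^4/(4K_4)$, we have $E\psi(u'x)\ge3/4$ for unit $u$. On $\mathcal U$ we have $u'(I+A/a)u\le2$. The symmetrization and contraction inequalities (see Boucheron, Lugosi and Massart, 2013) therefore give
$$E\sup_{u\in\mathcal U}\Big[E\psi(u'x)-\frac1{m_2}\sum_{i\in\mathcal I_2}\psi(u'x_i)\Big]\le4\sqrt{K_4}\,\Big(\frac{2a\operatorname{tr}(A+aI)^{-1}}{m_2}\Big)^{1/2}\le C\sqrt a .$$
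Fix $a$ so that the right side is at most $1/8$. By the bounded differences inequality, the supremum is at most $1/4$ except with exponentially small probability.

Then $\sum_{i\in\mathcal I}(u'x_i)^2\ge m_2/2$ for $u\in\mathcal U$. For every other unit vector this sum is at least $am_1$. ∎

**Proof of Theorem 2.1.** The deterministic statements are contained in Lemma 5.2. Let $G^\circ_{\mathcal I}$ equal $G_{\mathcal I}$ on the event of Lemma 5.4, and zero otherwise. On that event $G_{\mathcal I}$ differs from its ridge version by at most $\lambda/a_0^2$, and both have norm at most $1/a_0$.

Apply Lemmas 5.3 and 5.2(d), letting first $n\to\infty$ and then $\lambda\to0$. This gives
$$E|u'(G^\circ_{\mathcal I}-Q_s)v|+E|u'(G^\circ_{\mathcal I}G^\circ_{\mathcal J}-M^\omega_{s,t})v|\to0, \tag{5.8}$$
uniformly in $\mathcal I,\mathcal J,u,v$. The theorem follows. ∎

From now on $\lambda=0$.

**Lemma 5.5.** *For every $\eta\in(0,1)$ there is $h>0$, depending only on $\eta$ and the fixed constants, with the following property. Let $D$ be the open $h$-neighbourhood of $[\eta,t_0]$ in $\mathbb C$. Then $Q_t$ and $M^1_{s,t}$ extend holomorphically to $D$ and $D^2$, with norms at most $C_\eta$.*

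**Proof.** Fix $t_*\in[\eta,t_0]$ and put $Q_*=Q_{t_*}$. Consider complex $t$ and complex symmetric $Q$ with $|t-t_*|\le h_0$ and $\|Q-Q_*\|\le h_0$. Since $t_*Q_*\succeq\eta I$,
$$|t\,x'Qx-t_*x'Q_*x|\le C_\eta h_0\,t_*x'Q_*x.$$
For small $h_0$ it follows that
$$\big|(1+t\,x'Qx/n)^{-1}-\varphi_{t_*}\big|\le C_\eta h_0\qquad\text{for all }x. \tag{5.9}$$
The matrix inverted in $F_{t,0}(Q)$ is therefore within $C_\eta h_0$ of $Q_*^{-1}$. So $F_{t,0}(Q)$ is holomorphic and bounded on this set when $h_0$ is small. Its derivative in $Q$ at $(t_*,Q_*)$ is $t_*T_{t_*,t_*}$.

By Lemma 5.2(b), the map
$$\mathcal N(t,Q)=Q-(\mathrm{Id}-t_*T_{t_*,t_*})^{-1}\big(Q-F_{t,0}(Q)\big)$$
is also holomorphic and bounded by a constant. At $(t_*,Q_*)$ it takes the value $Q_*$, and its derivative in $Q$ vanishes.

Cauchy's estimates do not depend on the dimension. They give $h_1\in(0,1/2)$ and $h>0$ such that, for $|t-t_*|<h$, the map $\mathcal N(t,\cdot)$ sends the ball $\|Q-Q_*\|\le h_1$ into itself with Lipschitz constant $1/2$. Its iterates converge uniformly. The limit is a fixed point which is holomorphic in $t$ and lies within $C_\eta|t-t_*|$ of $Q_*$.

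For real $t\in(0,t_0]$ this fixed point is real and positive definite, so it equals $Q_t$. By the identity theorem, the extensions on different discs agree.

Finally, (5.2) and the argument for (5.9) show that $T_{s,t}$ is holomorphic on $D^2$ and within $C_\eta h$ of its value at a point of $[\eta,t_0]^2$. After decreasing $h$, Lemma 5.2(b) shows that $(\mathrm{Id}-T_{s,t})^{-1}$ exists and is bounded on $D^2$. ∎

Let $\bar G_m$ be the average of $G_{\mathcal I}$ over the subsets drawn in (2.4).

**Lemma 5.6.** *Let $n_B\to\infty$ with $n_B=o(n)$. For every $\delta>0$ there are finitely many distinct $t_j\in(1,t_0)$ and real $a_j$, depending only on $\delta$ and the fixed constants, with the following property. If $n/m_j\to t_j$ and $u,v$ are nonrandom unit vectors, then $\hat G=\sum_ja_j\bar G_{m_j}$ satisfies, with probability tending to one,*
$$|u'(\hat G-I)v|\le\delta,\qquad |(\hat G-I)u|^2\le\frac{u'(T_0I)u}{1-\kappa c}+\delta .$$

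**Proof.** Fix $\eta\in(0,1)$ and take $D$ from Lemma 5.5. Consider the Hilbert space of square integrable holomorphic functions on $D$. A function in this space which vanishes on $(1,t_0)$ vanishes identically. Hence evaluation at $\eta$ lies in the closed linear span of the evaluations at points of $(1,t_0)$. For every $\delta_1\in(0,1)$ we can therefore choose $t_j$ and $a_j$ such that
$$\Big|\sum_ja_jf(t_j)-f(\eta)\Big|\le\delta_1\sup_D|f| \tag{5.10}$$
for all bounded holomorphic $f$. Applying (5.10) also to $\overline{f(\bar t\,)}$ shows that the $a_j$ may be replaced by their real parts.

Apply (5.10) to $u'Q_tv$, and to each variable of $u'M^1_{s,t}u$ in turn:
$$\Big|\sum_ja_j\,u'Q_{t_j}v-u'Q_\eta v\Big|+\Big|\sum_{i,j}a_ia_j\,u'M^1_{t_i,t_j}u-u'M^1_{\eta,\eta}u\Big|\le C_\eta\delta_1. \tag{5.11}$$

Since $n_B=o(n)$, Lemma 5.4 shows that $G_{\mathcal I}=G^\circ_{\mathcal I}$ for all drawn subsets with probability tending to one. For two independently drawn subsets, $\omega$ has mean one and variance $O(n^{-1})$. Products of a draw with itself contribute $O(n_B^{-1})$ to $\bar G_{m_j}^2$. By Lemmas 5.2(b) and 5.5, $Q_t$ and $M^\omega_{s,t}$ are equicontinuous in their parameters at the points $(t_i,t_j,1)$. Thus (5.8) gives
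$$u'\bar G_{m_j}v=u'Q_{t_j}v+o_P(1),\qquad u'\bar G_{m_i}\bar G_{m_j}u=u'M^1_{t_i,t_j}u+o_P(1).$$

Combine this with (5.11), Lemma 5.2(c) and the identity $|(\hat G-I)u|^2=u'\hat G^2u-2u'\hat Gu+1$. Both claims follow with $C\eta+C_\eta\delta_1+o_P(1)$ in place of $\delta$. Choose first $\eta$ and then $\delta_1$ small. ∎

**Proof of Theorem 2.2.** Let $\Pi:\mathbb R^d\to\mathbb R^p$ delete the first coordinate, and put
$$u=\begin{pmatrix}-\gamma^{-1}\\ \Sigma^{1/2}w_{EU}\end{pmatrix},\qquad e=\frac1{|\Sigma^{-1/2}\mathbf 1|}\begin{pmatrix}0\\ \Sigma^{-1/2}\mathbf 1\end{pmatrix}.$$
Then $|u|^2=\nu_P$, $u'x=-\varepsilon$ and $u'(T_0I)u=(p\sigma_P^2+\nu_P)/n$.

With $V=\Sigma^{-1/2}S_{\mathcal I}\Sigma^{-1/2}$, block inversion gives $\Pi G_{\mathcal I}=(-V^{-1}\bar z_{\mathcal I},\ V^{-1})$. By (1.2),
$$\Pi\hat Gu=\Sigma^{1/2}(\gamma^{-1}h+\ell g),\qquad \Pi\hat Ge=\Sigma^{1/2}g/|\Sigma^{-1/2}\mathbf 1| .$$
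The portfolio $\hat w_E$ is obtained from $\gamma^{-1}h+\ell g$ by adding the multiple of $g$ that restores the budget constraint. Hence
$$\Sigma^{1/2}(\hat w_E-w_{EU})=\Pi(\hat G-I)u-\frac{e'(\hat G-I)u}{e'\hat Ge}\,\Pi\hat Ge .$$

Take $\delta\le1/2$ in Lemma 5.6. With probability tending to one, the last term has length at most $C\delta\sqrt{\nu_P}$, and
$$L(\hat w_E)\le v_P+C\delta\nu_P,\qquad |(\hat w_E-w_{EU})'\Sigma(b-w_{EU})|\le C\delta\sqrt{\nu_P}\,r_P .$$
Since $(1-\alpha)r_P\le\sqrt{v_P}/2\le C\sqrt{\nu_P}$, we obtain
$$L(\hat w_O)\le\alpha^2v_P+(1-\alpha)^2r_P^2+C\delta\nu_P=\Phi(r_P^2,v_P)+C\delta\nu_P .$$
Rescaling $\delta$ completes the proof. ∎

**Proof of Theorem 2.3.** Condition on the first $N$ observations and on the drawn subsets. Let $w^\circ$ minimize $L$ over $\{w\in\mathcal W:w'\mathbf 1=1\}$, and put $\Delta=\hat w_{BF}-w^\circ$. Then
$$L(\hat w_{BF})=L(w^\circ)+\Delta'\Sigma\Delta .$$

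The space $\mathcal W$ has dimension at most $2J+1$. In a $\Sigma$-orthonormal basis of $\mathcal W$, the centred returns are isotropic and have bounded fourth moments. In this basis the errors of $\hat\Sigma$ and $\hat\mu$ therefore have norm $O_P(Jn^{-1/4})=o_P(1)$. Subtracting the first-order conditions for $\hat w_{BF}$ and $w^\circ$ gives
$$\Delta'\hat\Sigma\Delta=\Delta'(\Sigma-\hat\Sigma)w^\circ+\gamma^{-1}\Delta'(\hat\mu-\mu).$$
Hence $\Delta'\Sigma\Delta=o_P(1)\,(\gamma^{-2}+w^{\circ\prime}\Sigma w^\circ)$. Since $w^{\circ\prime}\Sigma w^\circ\le2V_{EU}+2L(w^\circ)$,
$$L(\hat w_{BF})\le L(w^\circ)+o_P(1)\,\big(\nu_P+L(w^\circ)\big).$$

Part (a) follows because $b\in\mathcal W$.

For (b), fix $\delta>0$ and apply Theorem 2.2 to the first $N$ observations. Since $J\to\infty$, each of its finitely many nodes is the limit of ratios $N/m$ with $m$ among the sizes used in step 2. The corresponding oracle estimator belongs to $\mathcal W$. Thus $L(w^\circ)\le\Phi(r_P^2,v_P)+\delta\nu_P$ with probability tending to one. Finally, $\Phi(r_P^2,v_P)\le v_P\le C\nu_P$, and $\delta$ is arbitrary. ∎

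The lower bound rests on a fact about Gaussian regression. The value in the next lemma is the equivariant risk of Dicker (2013). We need it for all estimators and in probability, so we give a proof. The use of a triangular group goes back to James and Stein (1961). The notation in the lemma and its proof is local.

**Lemma 5.7.** *Let $d/m\to c_0\in(0,1)$ and $\tau,\sigma>0$. Let $Z\in\mathbb R^{m\times d}$ and $e\in\mathbb R^m$ have independent standard normal entries. There are priors on $(\theta,A)$, with $A$ invertible and $|\theta|\to\tau$ in probability, such that every randomized estimator $\hat\beta$ based on $X=ZA$ and $h=Z\theta+\sigma e$ satisfies*
$$|A\hat\beta-\theta|^2\ge\Phi\Big(\tau^2,\frac{c_0\sigma^2}{1-c_0}\Big)-o_P(1).$$

**Proof.** *Step 1: the prior on $A$.* Let $Z=UR$ be the QR decomposition. The entries of the upper triangular matrix $R$ are independent of each other and of $U$. They satisfy $R_{jj}^2\sim\chi^2_{m-j+1}$ and $R_{jl}\sim N(0,1)$ for $l>j$. Put $D=\operatorname{diag}(R)$ and $\tilde R=D^{-1}R$.

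Independently of $\theta$, let $A^{-1}$ be unit upper triangular, with independent $N(0,\Omega^{2j})$ entries above the diagonal in column $j$. Put $\Gamma=A^{-1}\tilde R^{-1}$, so that $X=UD\Gamma^{-1}$.

Column $j$ of $\Gamma$ is column $j$ of $A^{-1}$ plus a linear combination of earlier columns. For fixed $m$ and $d$, this shifts its random entries by $O_P(\Omega^{j-1})$, whereas their standard deviation is $\Omega^j$. As $\Omega\to\infty$, the law of $(Z,\Gamma)$ therefore approaches a product law in total variation. Choose $\Omega$ so that the distance is at most $1/m$. We may then treat $\Gamma$ as independent of $(Z,\theta,e)$.

Now $A\hat\beta=R^{-1}u$ with $u=D\Gamma^{-1}\hat\beta$. The data are functions of $U$, $D$, $\Gamma$, $(I-UU')e$ and
$$\eta=U'h=R\theta+\sigma U'e .$$
The triple $(U,\Gamma,(I-UU')e)$ is independent of $(R,\theta,U'e)$. So $u$ is a randomized function of $(D,\eta)$.

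Rescale $u$ to have $|u|^2=m$, choosing a fixed direction if $u=0$, and put $\vartheta=R^{-1}u$. Then
$$|A\hat\beta-\theta|^2\ge|\theta|^2-(\vartheta'\theta)^2/|\vartheta|^2. \tag{5.12}$$
The extreme singular values of $Z/\sqrt m$ converge to $1\pm\sqrt{c_0}$ (Bai and Yin, 1993). Hence $1/C\le|\vartheta|^2\le C$ with probability tending to one.

*Step 2: the prior on $\theta$ and a change of measure.* Put $B=\tau^2(1-c_0)/c_0$ and $H=\sigma^2+\tau^2$. Let the $\theta_j$ be independent $N(0,\lambda_j)$, where
$$\lambda_j=\frac{B}{m(1-j/m)^2}.$$
Then $|\theta|^2\to\tau^2$ and $\max_j\theta_j^2\to0$ in probability.

Put $s_j^2=\sigma^2+\sum_{l>j}\theta_l^2$ and $\bar s_j^2=Es_j^2$. We have $\operatorname{Var}s_j^2=O(1/m)$, and Kolmogorov's inequality gives $\max_j|s_j^2-\bar s_j^2|=o_P(1)$. Uniformly in $j$,
$$\bar s_j^2=S(j/m)+o(1),\qquad S(x)=H+B-\frac B{1-x}.$$

Given $(\theta,D)$, the variables $\xi_j=\eta_j-R_{jj}\theta_j$ are independent $N(0,s_j^2)$. Define a modified law $\widetilde{\Pr}$ by drawing them from $N(0,\bar s_j^2)$ instead. Keep the conditional law of $R$ given $(\theta,D,\xi)$, and keep the rule producing $u$. The Kullback–Leibler divergence of the true law from the modified law is
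$$\mathrm{KL}=\frac12\sum_jE\Big[\frac{s_j^2}{\bar s_j^2}-1-\log\frac{s_j^2}{\bar s_j^2}\Big]\le C\sum_j\operatorname{Var}s_j^2=O(1).$$
Every event $\mathcal E$ satisfies $\Pr(\mathcal E)\log(1/\widetilde{\Pr}(\mathcal E))\le\mathrm{KL}+\log2$. Convergence in probability under the modified law therefore implies convergence in probability under the true law.

Under the modified law and given $(D,\eta)$, the $\theta_j$ are independent and normal. Their variances are at most $\lambda_j$, and their means are
$$\bar\theta_j=\frac{\lambda_jR_{jj}\eta_j}{\lambda_jR_{jj}^2+\bar s_j^2}.$$
Given $D$, the $\bar\theta_j$ are independent and centred normal, with variances $\lambda_j^2R_{jj}^2/(\lambda_jR_{jj}^2+\bar s_j^2)$. Also $\max_j|R_{jj}^2/(m-j)-1|=o_P(1)$, so the denominators tend to $H+B$ uniformly in $j$. Put $a_j=m/(m-j)$. Under both laws,
$$\sum_{j=1}^d\frac{\bar\theta_j^2}{a_{j-1}\bar s_j^4}\xrightarrow{P}\Lambda:=\frac B{H+B}\int_0^{c_0}\frac{B\,dx}{(1-x)^2S(x)^2}=\frac B{H+B}\Big(\frac1{\sigma^2}-\frac1H\Big). \tag{5.13}$$

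*Step 3: back substitution.* Define
$$\psi_j=s_j^{-2}\sum_{l>j}\vartheta_l\theta_l,\qquad W_j=\sum_{l>j}\vartheta_l^2-\psi_j^2s_j^2\ge0,\qquad f_j=\vartheta_j-\psi_j\theta_j .$$
Then $\psi_d=W_d=0$, and direct calculation gives
$$\psi_{j-1}-\psi_j=\frac{\theta_jf_j}{s_{j-1}^2},\qquad W_{j-1}-W_j=f_j^2-\frac{\theta_j^2f_j^2}{s_{j-1}^2}. \tag{5.14}$$

Let $\mathcal F_j$ be generated by $D,\eta,u$ and by the coordinates of $\theta$ and the rows of $R$ with index greater than $j$. The vector $\vartheta_{>j}$ is $\mathcal F_j$-measurable.

Given $(\theta,D,\eta,u)$, the rows of $R$ are independent. The part of row $j$ to the right of the diagonal has law
$$N\big(\xi_j\theta_{>j}/s_j^2,\ I-\theta_{>j}\theta_{>j}'/s_j^2\big).$$
The $j$th equation of $R\vartheta=u$ therefore reads
$$f_j=\bar f_j+\frac{\zeta_j}{R_{jj}},\qquad \bar f_j=\frac{u_j-\psi_j\eta_j}{R_{jj}},$$
where $\bar f_j$ is $\mathcal F_j$-measurable and $\zeta_j\sim N(0,W_j)$ given $\mathcal F_j$ and $\theta_j$. Under the modified law, $\theta_j$ given $\mathcal F_j$ has mean $\bar\theta_j$ and variance at most $\lambda_j$.

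Under that law, as $j$ decreases, the terms of each of the following sums are martingale differences:
$$\sum_j\frac{a_{j-1}\bar f_j\zeta_j}{R_{jj}},\qquad \sum_j\frac{a_{j-1}(\zeta_j^2-W_j)}{R_{jj}^2},\qquad \sum_j\frac{\bar f_j(\theta_j-\bar\theta_j)}{\bar s_j^2},\qquad \sum_j\frac{\theta_j\zeta_j}{R_{jj}\bar s_j^2}. \tag{5.15}$$
More precisely, multiply their $j$th terms by the indicator of the $\mathcal F_j$-measurable event
$$\big\{\min_lR_{ll}^2\ge m/C,\ |\eta|^2\le Cm,\ |\vartheta_{>j}|^2\le C\big\}.$$
On the retained terms, $\psi_j$, $W_j$ and $\sum_j\bar f_j^2$ are bounded. Each truncated sum thus has mean zero and variance $O(1/m)$, so it is $o_P(1)$ under both laws. Under the true law, for large $C$, all the indicators equal one with probability tending to one. Hence the sums (5.15) are $o_P(1)$ under the true law, which we use from now on.

*Step 4: conclusion.* Telescoping $a_jW_j$ gives
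$$W_0=\sum_ja_{j-1}\Big(W_{j-1}-W_j-\frac{W_j}{m-j}\Big).$$
We have $\sum_jf_j^2=O_P(1)$ and $\max_jW_j=O_P(1)$. Therefore (5.14), (5.15) and the uniform estimates of Step 2 yield
$$W_0=\sum_ja_{j-1}\bar f_j^2+o_P(1),\qquad \psi_0=\sum_j\frac{\bar f_j\bar\theta_j}{\bar s_j^2}+o_P(1).$$
By the Cauchy–Schwarz inequality and (5.13), $\psi_0^2\le\Lambda W_0+o_P(1)$.

Now $\vartheta'\theta=\psi_0s_0^2$, $|\vartheta|^2=W_0+\psi_0^2s_0^2$ and $s_0^2\to H$. Since $|\vartheta|$ is bounded away from zero,
$$\frac{(\vartheta'\theta)^2}{|\vartheta|^2}\le\frac{H^2}{\Lambda^{-1}+H}+o_P(1)=\frac{B\tau^2}{\sigma^2+B}+o_P(1).$$
By (5.12), the error is at least $\tau^2\sigma^2/(\sigma^2+B)-o_P(1)$. This is the claimed value. ∎

**Proof of Theorem 2.4.** *Upper bound.* Proposition 2.1(i) and Theorem 2.3 apply along every sequence of laws from $\mathcal P_p$, with $\nu_P\le\gamma^{-2}+\bar V$. The function $\Phi$ increases in both arguments. Part (b) gives the bound when $kc<3$, including the case $r=\infty$. Part (a) gives it when $kc\ge3$.

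*Lower bound.* Let $r<\infty$. Choose $\pi$ slightly larger than $1/\kappa=3/k$, and choose $\sigma_0\in(0,\sigma)$ and $\tau>0$ with $\pi\tau^2<r^2$. Let the columns of $F$ form a basis of $\mathbf 1^\perp$. The map $y\mapsto(b'y,F'y)$ is a bijection, so we can define a law for each $(\theta,A)$ by
$$F'y=\chi A'g,\qquad b'y=\chi(\theta'g+\sigma_0e)+\gamma^{-1}\frac{\chi-\pi}{1-\pi}.$$
Here $\chi\sim\mathrm{Bernoulli}(\pi)$, $g\sim N(0,I_{p-1})$ and $e\sim N(0,1)$ are independent. On days with $\chi=0$, all assets have the same known return.

For this law $\mu=0$ and $w_{EU}=b-FA^{-1}\theta$. Moreover,
$$L(b-F\beta)=\pi|A\beta-\theta|^2,\qquad r_P^2=\pi|\theta|^2,\qquad V_{EU}=\pi\sigma_0^2+\frac{\gamma^{-2}\pi}{1-\pi}.$$
In particular $V_{EU}<\bar V$ when $\pi$ is close to $1/\kappa$. We also have $|z|^2=\chi|g|^2/\pi+(w_{EU}'y)^2/V_{EU}$, and $\varepsilon=-\sigma_0e$ when $\chi=1$. Hence $\sigma_P^2=\sigma_0^2+O(1/p)$, uniformly in $(\theta,A)$.

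Every return $w'y$ has the law of $a_1\chi e+a_2(\chi-\pi)$ for some $a_1,a_2$, with $a_2=0$ if $\gamma=\infty$. Its variance is $\pi a_1^2+\pi(1-\pi)a_2^2$, and its fourth moment is
$$3\pi a_1^4+6\pi(1-\pi)^2a_1^2a_2^2+\pi(1-\pi)(1-3\pi+3\pi^2)a_2^4 .$$
A termwise comparison shows that its kurtosis is at most $3/\pi<k$ if $a_2=0$ or $\pi^2\le2/3$. The latter can be arranged when $k\ge4$. Under the priors of Lemma 5.7, the law therefore belongs to $\mathcal P_p$ with probability tending to one.

Choose $\pi_1>\max(\pi,c)$ and put $m=\lceil\pi_1n\rceil$. With probability tending to one, at most $m$ of the $n$ days have $\chi=1$. On that event, the sample can be generated from independent Bernoulli variables and the data of Lemma 5.7, with $d=p-1$, $c_0=c/\pi_1$ and noise level $\sigma_0$. So every portfolio rule $\hat w=b-F\hat\beta$ defines a randomized estimator in that lemma, and under the prior
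$$L(\hat w)\ge\Phi\Big(\pi\tau^2,\frac{\pi c\,\sigma_0^2}{\pi_1-c}\Big)-o_P(1).$$
The constant on the right tends to $L^*$ as $\pi\downarrow1/\kappa$, $\pi_1\downarrow\max(1/\kappa,c)$, $\sigma_0\uparrow\sigma$ and $\pi\tau^2\uparrow r^2$.

The supremum over $\mathcal P_p$ is at least the prior average minus the prior mass outside $\mathcal P_p$. This proves the lower bound along every sequence of rules, and hence for the infimum. The case $r=\infty$ follows by letting $r$ increase. ∎

**Proof of Proposition 3.1.** Let $g\sim N(0,I_p)$. Independently of $g$, let $z$ equal $\sqrt2\,(g_1,0,\dots,0)'$ or $\sqrt2\,(0,g_2,\dots,g_p)'$, each with probability $1/2$. This vector is centred and isotropic, and its linear forms have kurtosis at most six.

With the coordinate vectors $e_j$ and $\beta=c/(1-c)$, put
$$e=\frac{e_1+e_2}{\sqrt2},\qquad f=\frac{e_2-e_1}{\sqrt2},\qquad a=\frac r\beta f+\Big(1-\frac{r^2}{\beta^2}\Big)^{1/2}e_3 .$$
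Since $(e+ra)'e=1=b'\mathbf 1$, there is an invertible matrix $\Gamma$ with $\Gamma e=\mathbf 1$ and $\Gamma'b=e+ra$. Let $y=\Gamma z$. Then $\Gamma'w_{EU}=e$, $V_{EU}=1$, $r_P=r$ and $\sigma_P^2=1+4/p$. Part (c) follows from Theorem 2.3(b) with $\kappa=2$.

Apply Theorem 2.1 to $z$. By uniqueness and symmetry, $Q_1=\operatorname{diag}(q_0,q_1,q_2I_{p-1})$ with bounded entries. In the first regime $x'Q_1x/n=o(1)$ in $L^2$, and in the second it equals $2cq_2+o(1)$. Equation (2.2) gives $q_1\to1$ and $q_2\to1/(1-2c)$.

Let $V$ be the sample covariance matrix of the $z_i$. Then $\Gamma'\hat w_S=V^{-1}e/(e'V^{-1}e)$, and Theorem 2.1 gives
$$e'V^{-1}e\xrightarrow{P}\frac{1-c}{1-2c},\qquad f'\Gamma'\hat w_S\xrightarrow{P}\beta,\qquad e_3'\Gamma'\hat w_S\xrightarrow{P}0 .$$
Put $\Delta=\Gamma'(\hat w_S-b)$. Then $a'\Delta\to0$ and $|\Delta|\ge f'\Delta\to\beta-r^2/\beta>0$ in probability. Part (a) follows from
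$$L(\alpha\hat w_S+(1-\alpha)b)=r^2+2\alpha r\,a'\Delta+\alpha^2|\Delta|^2. \tag{5.16}$$

Let $S$ be the sample covariance matrix of the $y_i$. For $\gamma=\infty$ and minimum variance calibration, the bona fide intensity of BOP is
$$\hat\alpha=\frac{\hat V_b-\hat V_c}{\hat V_b-\hat V_c+\hat V_c\,p/(n-p)},\qquad \hat V_b=b'Sb,\qquad \hat V_c=\frac1{(1-p/n)\,\mathbf 1'S^{-1}\mathbf 1}.$$
Here $\hat V_b\to1+r^2$ and $\hat V_c\to(1-2c)/(1-c)^2=1-\beta^2$ in probability. So $\hat\alpha$ has a strictly positive limit, and (b) follows from (5.16). ∎
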